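\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathsf{1}}
\newcommand{\z}{\bar z}

\begin{document}

\title{A Gauss--Markov theorem for embarrassingly parallel regression with heavy-tailed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embarrassingly parallel statistic can be merged exactly from summaries of blocks of data, however the data are partitioned. We find the efficiency bound for such statistics in linear regression with heavy-tailed errors. Suppose the error density is smooth with two-sided power tails of index $\nu$, there are $p>\nu$ covariates with bounded density and support, and the coefficients range over a cube of half-width $\rho_n$. Consider any embarrassingly parallel statistic, possibly randomized, of $o(\min\{\rho_n^{p-\nu},n^{1-\nu/p}\})$ bits. We prove that, on average over the cube, the Fisher information in the classical efficiency bound must be replaced by the squared norm of the projection of the score onto polynomials of degree less than $\nu/2$. For $\nu>2$, finitely many power sums attain this bound. Within this class, least squares is therefore optimal for $2<\nu\le4$, and for $2<\nu\le6$ under symmetry, while root-$n$ estimation is impossible for $\nu\le2$. For Student errors we give the bound in closed form. We also show, for Student errors with $\nu>2$ and polynomially bounded $\rho_n$, that $n^{1-\nu/(p+\nu+2)}$ bits, up to logarithms, restore full efficiency.
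\end{abstract}

\noindent{\it Keywords:} Asymptotic efficiency, distributed estimation, mergeable summaries, method of moments, robust regression

\medskip
\noindent{\it AMS subject classifications:} 62J05, 62F12, 62F35, 62B10, 68W15

\section{Introduction}\label{sec:intro}

Least squares is well suited to distributed data. Each node reports a few sums, the sums are added, and the answer does not depend on where the observations were stored. With heavy-tailed errors, however, least squares is inefficient or even inconsistent. One would then like a likelihood or robust fit that can be computed in the same way.

\citet{CCW} formalized this requirement. They call a statistic strongly embarrassingly parallel (SEP) if, for every partition of the data, its value is determined by its values on the blocks. They approximate a loss function by a finite sum of products of a function of the data and a function of the parameter, so that the approximate minimizer depends only on SEP statistics. They prove consistency for quantiles and for the bandwidth in local regression. The polynomial likelihood approximations of \citet{HAB} have the same structure. This work leaves open how much of the accuracy of a full-data estimator an SEP statistic of moderate size can retain.

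Existing theory for distributed estimation addresses other constraints. Lower bounds under limited communication \citep{DJWZ,BHO} allow the answer to depend on the partition, and averaging local estimates is then first-order efficient when there are few blocks \citep{ZDW,LI}. The mergeable summaries of \citet{ACHPWY} may also depend on the order of merging. Symmetric streaming computation was related to merging by \citet{FMSSS}, and streaming with deletions was reduced to linear sketching by \citet{LNW}. Recent work gives worst-case space and communication bounds for approximating sums \citep{LLW,GMRSW,BKMNS}. We know of no earlier result that identifies the efficiency bound of SEP statistics in regression.

We obtain that bound here for errors with tail index $\nu$ and $p>\nu$ continuous covariates. If the coefficients are known in advance only to within $n^{1/p}$ error units, then no SEP statistic of $o(n^{1-\nu/p})$ bits improves to first order on a fixed collection of power sums. A smaller range of coefficients gives the same conclusion for correspondingly smaller statistics. For example, take Student errors with three degrees of freedom and thirty covariates. Least squares has efficiency $1/2$, and over this range no SEP statistic of $o(n^{0.9})$ bits does better. This is an analogue of the Gauss--Markov theorem in which invariance to partitioning replaces linearity and unbiasedness.

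The proof has three steps. First, the tails of the errors supply a thin background of observations whose law is the same for many values of the coefficients. Second, an SEP statistic must be computable by merging any one observation with this background first. It can therefore either record that observation in detail, which it can afford only rarely, or record bounded features chosen without knowledge of the coefficients. Third, a bounded feature is nearly orthogonal, for most coefficients, to any given compactly supported function of the residual with enough vanishing moments. By duality, only polynomials survive.

Section \ref{sec:sep} defines the class of statistics and gives the information inequality behind the second step. Section \ref{sec:eff} states the efficiency bound, shows that it is attained, and examines the size needed to exceed it. Section \ref{sec:rates} treats rates under infinite variance and gross errors, and section \ref{sec:disc} lists what remains open. Proofs are in the appendices.

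\section{Embarrassingly parallel statistics of finite size}\label{sec:sep}

\subsection{Definitions and examples}

A single real number can encode a whole sample, so we measure size in bits rather than by dimension. Let $\mathbb X$ be a standard Borel space, let $n$ be the sample size, and let $B\ge1$.

\begin{definition}\label{def:sep}
A \emph{$B$-bit SEP statistic} is a family of measurable symmetric maps $\T_m\colon\mathbb X^m\to\{0,1\}^B$, $1\le m\le n$, for which there are functions $\mathcal F_{m,m'}$ with
\[
\T_{m+m'}(X,X')=\mathcal F_{m,m'}\big(\T_m(X),\T_{m'}(X')\big)
\]
for all $X\in\mathbb X^m$, $X'\in\mathbb X^{m'}$ and $m+m'\le n$. We write $\T=\T_n$. A \emph{$B$-bit parallel estimator} is any function of such a $\T$.
\end{definition}

We allow two kinds of randomization, neither counted in $B$. All maps, including the estimator, may depend measurably on a shared random seed. Each observation may also carry an independent uniform tag, so that $\mathbb X$ is replaced by $\mathbb X\times[0,1]$. Definition \ref{def:sep} must hold for each value of the seed, and conditioning on $\T$ always includes conditioning on the seed. The maps may depend on $n$ and on the statistical model. They need not be additive, continuous or efficiently computable.

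\begin{example}[Sums, extremes and subsamples]
A list of $d$ sums $\sum_i\tau_j(x_i)$ of $b$-bit fixed-point features is an $O(d(b+\log n))$-bit SEP statistic. This covers the parallel approximants of \citet{CCW}, histograms and random features. The $d$ largest values of such a feature also form an SEP statistic. So does the multiset of rounded observations with tag at most $d/n$, replaced by an overflow symbol if it has more than $2d$ elements. Concatenations of SEP statistics are SEP.
\end{example}

\begin{example}[One-pass symmetric estimators]
Suppose an algorithm reads the data once, holds $B$ bits between observations, and returns a function of its final state that is symmetric in the data. Identify two states at time $m$ if they give the same output under every continuation, and let $\T_m$ be the class of the state. By symmetry of the output, $\T_m$ is symmetric, and either block of a pair may be replaced by an equivalent one without changing the class of the union. The output is thus a $B$-bit parallel estimator.
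\end{example}

\subsection{An information inequality}

Let $x_1,\dots,x_n$ be i.i.d.\ from $P_\theta$, and let $\pi$ be a prior on $\theta$. If $g_\theta$ is the score of one observation in some direction, then $\E_\theta[\sum_ig_\theta(x_i)\mid\T]$ is the score of $\T$. We bound it when the $P_\theta$ share a common component. All functions of $(\theta,x)$ are taken jointly measurable, and logarithms are natural.

\begin{theorem}\label{thm:info}
Let $\mu$ be a probability measure and $\delta\in(0,1/2]$, with $P_\theta\ge2\delta\mu$ for all $\theta$. Let $g_\theta$ and $s_\theta$ be bounded functions with $g_\theta\,dP_\theta=s_\theta\,d\mu$ and $\int s_\theta\,d\mu=0$. Suppose that
\begin{align}
\int g_\theta(x)s_\theta(x)\,\pi(d\theta)&\le v&&\text{for $\mu$-almost all $x$},\label{eq:v}\\
\int\Big(\int s_\theta k\,d\mu\Big)^2\pi(d\theta)&\le\eta^2\int k^2\,d\mu&&\text{for all $k\in L^2(\mu)$}.\label{eq:eta}
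\end{align}
Then for every $B$-bit SEP statistic $\T$ and every $L\ge e^2$,
\[
\int\E_\theta\Big|\E_\theta\Big[\sum_{i=1}^ng_\theta(x_i)\,\Big|\,\T\Big]\Big|\,\pi(d\theta)
\le4\sqrt{\frac B\delta}\left(\sqrt{\frac v{\log L}}+\eta\sqrt{nL}\right).
\]
\end{theorem}

\begin{proof}
See Appendix \ref{app:info}.
\end{proof}

The first term does not grow with $n$ and plays the role of a stored subsample. The second plays the role of sums over all the data. The smallest admissible $\eta$ is the leading coefficient in the Schmidt expansion of the kernel $s_\theta(x)$, the type of expansion from which \citet{CCW} construct their approximants.

\section{The efficiency of parallel regression}\label{sec:eff}

\subsection{The bound and its attainment}

We observe i.i.d.\ pairs $x_i=(z_i,y_i)$ with
\[
y_i=\beta\cdot\z_i+\varepsilon_i,\qquad\z_i=(1,z_i)\in\R^{p+1}.
\]
The number $p\ge1$ of covariates is fixed.

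\begin{assumption}\label{ass:model}
The covariate $z$ has a bounded Lebesgue density supported in $[-1,1]^p$. The error $\varepsilon$ is independent of $z$ and has a known, positive, continuously differentiable density $f$. The score $\psi=-f'/f$ satisfies $J:=\E\psi(\varepsilon)^2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:tail}
For some $\nu>0$ and $C_0\ge1$, and all $t\in\R$,
\[
C_0^{-1}(1+|t|)^{-\nu-1}\le f(t)\le C_0(1+|t|)^{-\nu-1},\qquad|f'(t)|\le C_0(1+|t|)^{-\nu-2}.
\]
\end{assumption}

Student densities satisfy these conditions. So does a normal or logistic density mixed with any positive proportion of a Student density.

Put $\Sigma=\E\z\z^\top$, which is positive definite. The classical bound on the asymptotic covariance is $\Sigma^{-1}/J$ \citep{Hajek}. Let $\mathcal P$ be the space of polynomials of degree less than $\nu/2$. Under Assumption \ref{ass:tail}, these are exactly the polynomials in $L^2(f)$. Define
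\[
\psi_*=\text{the orthogonal projection of $\psi$ onto $\mathcal P$ in $L^2(f)$},\qquad J_*=\E\psi_*(\varepsilon)^2.
\]
The quantity $J_*$ is familiar as the information available from moments \citep{Jarrett}. Our main result is that it also bounds the information available to a parallel estimator.

For $\rho\ge1$, let $\PP_\rho$ be the joint law in which $\beta$ is uniform on $[-\rho,\rho]^{p+1}$ and the data are drawn given $\beta$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:model} and \ref{ass:tail} hold, and let $\rho_n\ge1$.

(A) Suppose that
\begin{equation}\label{eq:size}
p>\nu\qquad\text{and}\qquad B_n=o\big(\min\{\rho_n^{\,p-\nu},\,n^{1-\nu/p}\}\big).
\end{equation}
Then for every sequence $\hat\beta_n$ of $B_n$-bit parallel estimators, every nonzero $c\in\R^{p+1}$ and every $r>0$,
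\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\PP_{\rho_n}\Big(\sqrt n\,|c\cdot(\hat\beta_n-\beta)|\le r\Big)
\le2\Phi\left(r\sqrt{\frac{J_*}{c^\top\Sigma^{-1}c}}\right)-1.
\end{equation}

(B) Suppose that $\nu>2$. Then $J_*>0$, and there is a nonrandomized $O(\log(n\rho_n))$-bit parallel estimator, based on a fixed number of power sums, such that $\sqrt n(\hat\beta_n-\beta)$ converges in law to $N(0,\Sigma^{-1}/J_*)$ uniformly over $\beta\in[-\rho_n,\rho_n]^{p+1}$. It attains equality in \eqref{eq:main} for all $c$ and $r$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Part (A) requires no unbiasedness or regularity of the estimator. Since it bounds an average over $\beta$, it also gives a minimax bound. The estimator in part (B) is a standard moment estimator \citep[cf.][]{Newey}; the new assertion is its optimality.

The radius $\rho_n$ expresses that the statistic is chosen before the regression surface has been located to within a few error units. It may grow slowly. For a statistic of $O(\log n)$ bits, it suffices that $\rho_n^{\,p-\nu}/\log n\to\infty$.

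\begin{corollary}\label{cor:GM}
Let Assumptions \ref{ass:model} and \ref{ass:tail} and condition \eqref{eq:size} hold.

(A) If $2<\nu\le4$, or if $f$ is symmetric and $2<\nu\le6$, then $J_*=1/\operatorname{var}(\varepsilon)$. No $B_n$-bit parallel estimator is asymptotically more concentrated, in the sense of \eqref{eq:main}, than least squares applied to $y-\E\varepsilon$.

(B) If $\nu\le2$, then $\sqrt n\,|c\cdot(\hat\beta_n-\beta)|\to\infty$ in $\PP_{\rho_n}$-probability for every $c\ne0$ and every sequence of $B_n$-bit parallel estimators.
\end{corollary}

\begin{proof}
We have $\E\psi(\varepsilon)=0$ and $\E\varepsilon\psi(\varepsilon)=1$. For $\nu\le2$, the space $\mathcal P$ consists of constants, so $J_*=0$. For $2<\nu\le4$ it consists of affine functions, so $\psi_*(t)=(t-\E\varepsilon)/\operatorname{var}(\varepsilon)$. For $4<\nu\le6$ it also contains $t^2$, which under symmetry is orthogonal to both $\psi$ and $t$.
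\end{proof}

\subsection{Student errors}

\begin{proposition}\label{prop:student}
Let $f$ be the Student density with $\nu>0$ degrees of freedom, and let $k$ be the number of odd positive integers less than $\nu/2$. Then
\[
\frac{J_*}J=1-\frac{(2k+1)!\,\Gamma(\nu+2-2k)}{\Gamma(\nu+2)}.
\]
\end{proposition}

\begin{proof}
See Appendix \ref{app:student}.
\end{proof}

For $\nu=1,2,3,4,5,6$ the efficiencies are $0$, $0$, $1/2$, $7/10$, $4/5$ and $6/7$.

\begin{example}[Median regression]
For $\nu=3$, the asymptotic covariances of an efficient estimator, median regression and least squares are $\Sigma^{-1}$ times $3/2$, $3\pi^2/16\approx1.85$ and $3$, respectively. With $p\ge4$ covariates and under \eqref{eq:size}, no parallel estimator can therefore agree with median regression to $o_P(n^{-1/2})$.
\end{example}

Some restriction on size is needed in Theorem \ref{thm:main}, since the whole rounded sample is an SEP statistic. The next result shows that the exponent $1-\nu/p$ in \eqref{eq:size} is correct up to $O(p^{-2})$ for Student errors with fixed $\nu>2$.

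\begin{proposition}\label{prop:full}
Let Assumption \ref{ass:model} hold with Student errors and $\nu>2$, and let $1\le\rho_n\le n^{O(1)}$. There is a randomized parallel estimator using
\[
n^{1-\nu/(p+\nu+2)}(\log n)^{O(1)}
\]
bits such that $\sqrt n(\hat\beta_n-\beta)$ converges in law to $N(0,\Sigma^{-1}/J)$ uniformly over $\beta\in[-\rho_n,\rho_n]^{p+1}$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:full}.
\end{proof}

\section{Rates under infinite variance and gross errors}\label{sec:rates}

For $\nu<2$, the loss in Corollary \ref{cor:GM}(B) can be quantified at each sample size. The number $N$ below is an upper bound on the effective sample size.

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{ass:model} and \ref{ass:tail} hold with $\nu<2$. Let $n\ge2$ and $\rho\ge n^2$, and suppose that $B':=Bn^{\nu/p}\le n$. Put
\[
N=\begin{cases}
B',&\nu<1,\\
B'\log^2n,&\nu=1,\\
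n^{2-2/\nu}(B')^{2/\nu-1},&1<\nu<2.
\end{cases}
\]
Then for each $c\ne0$, every $B$-bit parallel estimator satisfies
\[
\PP_\rho\big(|c\cdot(\hat\beta-\beta)|\le r/\sqrt N\big)\le Cr\qquad\text{for all }r>0,
\]
where $C$ depends only on $c$, $f$ and the law of $z$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

For comparison, least squares has error $O_P(n^{1/\nu-1})$ when $1<\nu<2$. Median regression on a subsample of size $d$, with the known error median subtracted, has error $O_P(d^{-1/2})$ \citep{Pollard}. Thus, for polynomially bounded $\rho$ and up to a factor $n^{1/(2p)}$ and logarithms, least squares remains optimal among statistics of polylogarithmic size when $1<\nu<2$. In the same sense, subsampling is optimal when $\nu\le1$, which includes Cauchy errors.

When a fixed fraction of the errors is as wide as the range of the coefficients, one covariate suffices and the factor $n^{1/(2p)}$ disappears.

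\begin{theorem}\label{thm:gross}
Let $p=1$, $n\ge55$, $\rho\ge n^2$ and $\gamma\in(0,1)$. Let Assumption \ref{ass:model} hold with
\[
f(t)=(1-\gamma)\phi(t)+\gamma\rho^{-1}\phi(t/\rho).
\]
Then for each $c\ne0$, every $B$-bit parallel estimator satisfies
\[
\PP_\rho\Big(|c\cdot(\hat\beta-\beta)|\le r\sqrt{(\log\rho)/B}\Big)\le Cr\qquad\text{for all }r>0,
\]
where $C$ depends only on $c$, $\gamma$ and the law of $z$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:rates}.
\end{proof}

In this model an observation can be recorded to negligible error in $O(\log\rho)$ bits. The rate in Theorem \ref{thm:gross} is therefore the parametric rate of a subsample that fits in the same $B$ bits.

\section{Discussion}\label{sec:disc}

Under the conditions of Theorem \ref{thm:main}, the best parallel approximant is a polynomial of low degree. Richer bases, hashing, stored extremes and subsamples add nothing to first order.

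The loss comes from requiring both a single round and exact invariance to the partition. Averaging efficient estimates from two halves of the sample is efficient, but depends on the split. For $\nu>2$ and a smooth bounded score, a round of least squares followed by a round of Fisher scoring is also efficient. Our lower bounds do not apply to either procedure.

Three questions remain open. The first is whether Theorem \ref{thm:main}(A) has an analogue for $1\le p\le\nu$. The pure location model behaves differently, since finite spans of trigonometric functions are translation invariant and approach full efficiency \citep{FM}. The second is the exact size at which the bound can first be exceeded. For Student errors with $2<\nu<p$ and $n^{1/p}\le\rho_n\le n^{O(1)}$, its exponent lies between $1-\nu/p$ and $1-\nu/(p+\nu+2)$. The third is whether the factor $n^{\nu/p}$ in Theorem \ref{thm:rates} can be reduced.

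\begin{appendices}

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

We use superadditivity of mutual information over independent inputs, as in \citet{BJKS}, and a truncation of likelihood ratios. Both devices are standard in communication complexity.

Condition on the seed, and absorb the tags into the observations by taking the product of each measure with the uniform law. The hypotheses are preserved, so we may assume that $\T$ is deterministic. It suffices to bound the $\pi$-average of $\E_\theta[\chi_\theta(\T)\sum_ig_\theta(x_i)]$ for arbitrary functions with $|\chi_\theta|\le1$. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mu)$.

\emph{Step 1: the background.} Write $P_\theta=\delta\mu+(1-\delta)Q_\theta$, and let $\kappa_\theta$ be the density of $(1-\delta)Q_\theta$ with respect to $P_\theta$. Then $1/2\le\kappa_\theta\le1$. Independently label each $x_i$ as foreground with probability $\kappa_\theta(x_i)$, and as background otherwise. With $\ell_\theta=g_\theta/\kappa_\theta$,
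\begin{equation}\label{eq:fg}
\E_\theta\Big[\chi_\theta(\T)\sum_{i=1}^ng_\theta(x_i)\Big]
=\E_\theta\Big[\chi_\theta(\T)\sum_{i\text{ foreground}}\ell_\theta(x_i)\Big].
\end{equation}
Moreover,
\begin{equation}\label{eq:ell}
\ell_\theta\,dQ_\theta=(1-\delta)^{-1}s_\theta\,d\mu,\qquad
\ell_\theta^2\,dQ_\theta\le4g_\theta s_\theta\,d\mu.
\end{equation}

The labels are i.i.d.\ with a law that does not depend on $\theta$. Condition on them, and let $m$ be the number of background labels. We may assume $m<n$. The background sample $Y$ then has law $\mu^m$. The foreground observations, renumbered $x_1,\dots,x_{n-m}$, are i.i.d.\ from $Q_\theta$ and independent of $Y$.

\emph{Step 2: one observation against the background.} Define
\[
U(x,Y)=\T_{m+1}(x,Y),\qquad w(u)=\int\PP\big(U(x,Y)=u\big)\,\mu(dx),
\]
and $K(x,u)=\PP(U(x,Y)=u)/w(u)$. Values $u$ with $w(u)=0$ have probability zero for $\mu$-almost all $x$. By \eqref{eq:ell} they play no role, and we set $K=0$ there. None of $U$, $w$ and $K$ depends on $\theta$.

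Let $x_0\sim\mu$ be independent of $Y$, and put $H(t)=t\log t-t+1\ge0$. The mutual information between $x_0$ and $U(x_0,Y)$ is
\[
I=\sum_uw(u)\int H\big(K(x,u)\big)\,\mu(dx).
\]
The $m+1$ arguments of $U$ are independent, so their mutual informations with $U$ sum to at most its entropy. By symmetry they are equal. Hence
\begin{equation}\label{eq:I}
I\le B/(m+1).
\end{equation}

Put $\alpha(x,Y)=\one\{K(x,U(x,Y))>L\}$ and $K_L=K\one\{K\le L\}$. For $t>L$ we have $H(t)\ge t(\log L)/2\ge1$. For $0\le t\le L$ we have $H(t)\ge(t-1)^2/(2L)$, because $H(1)=H'(1)=0$ and $H''\ge1/L$ on $(0,L]$. Therefore
\begin{equation}\label{eq:trunc}
\E\alpha(x_0,Y)\le\frac{2I}{\log L}\le I,\qquad
\sum_uw(u)\int\big(K_L(x,u)-1\big)^2\mu(dx)\le2LI.
\end{equation}
We split the sum in \eqref{eq:fg} according to the value of $\alpha(x_i,Y)$.

\emph{Step 3: terms with $\alpha=0$.} By Definition \ref{def:sep}, $\T$ is a function of $U(x_i,Y)$ and the other foreground observations. Those observations are independent of $(x_i,Y)$. Averaging over them replaces $\chi_\theta(\T)$ by $\bar\chi_\theta(U(x_i,Y))$ for some function with $|\bar\chi_\theta|\le1$. By \eqref{eq:ell} and $\langle s_\theta,1\rangle=0$,
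\[
\E_\theta\big[\chi_\theta(\T)\ell_\theta(x_i)\{1-\alpha(x_i,Y)\}\big]
=\frac1{1-\delta}\sum_uw(u)\bar\chi_\theta(u)\,\langle s_\theta,K_L(\cdot,u)-1\rangle.
\]
Take absolute values and average over $\theta$. By \eqref{eq:eta}, \eqref{eq:trunc} and the Cauchy--Schwarz inequality, the result is at most $2\eta\sqrt{2LI}$. All such terms together contribute at most $2n\eta\sqrt{2LI}$.

\emph{Step 4: terms with $\alpha=1$.} Given $Y$, the variables $\ell_\theta(x_i)\alpha(x_i,Y)$ are i.i.d. Bounding their sum through its conditional variance and mean, and using \eqref{eq:ell}, gives
\[
\E_\theta\Big[\Big|\sum_i\ell_\theta(x_i)\alpha(x_i,Y)\Big|\ \Big|\ Y\Big]
\le\big(4n\langle g_\theta s_\theta,\alpha(\cdot,Y)\rangle\big)^{1/2}+2n\,|\langle s_\theta,\alpha(\cdot,Y)\rangle|.
\]
The law of $Y$ does not depend on $\theta$, so we may average over $\theta$ first. By \eqref{eq:v}, \eqref{eq:eta} and \eqref{eq:trunc}, the average over $\theta$ and $Y$ is at most $(8nvI/\log L)^{1/2}+2n\eta\sqrt I$.

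\emph{Step 5: conclusion.} Since $1+\sqrt{2L}\le2\sqrt L$, Steps 3 and 4 together give at most
\[
4\sqrt{nI}\,\Big(\sqrt{v/\log L}+\eta\sqrt{nL}\Big).
\]
Finally, $m$ is binomial with parameters $n$ and $\delta$, so $\E(m+1)^{-1}\le(n\delta)^{-1}$. By \eqref{eq:I}, the mean of $\sqrt{nI}$ over the labels is at most $\sqrt{B/\delta}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $c\ne0$ and put $a=\Sigma^{-1}c/(c^\top\Sigma^{-1}c)$, so that $c\cdot a=1$. Let $\pi_\rho$ be the uniform density on $[-\rho,\rho]^{p+1}$. For $g\in L^2(f)$ with $\E g(\varepsilon)=0$, define
\[
S(g)=\sum_{i=1}^n(a\cdot\z_i)\,g(y_i-\beta\cdot\z_i),\qquad
\|g\|_\T=\int\E_\beta\big|\E_\beta[S(g)\mid\T]\big|\,\pi_\rho(\beta)\,d\beta.
\]
Then $\|\cdot\|_\T$ is a seminorm, and
\begin{equation}\label{eq:trivial}
\|g\|_\T\le C\sqrt n\,\|g\|_{L^2(f)}.
\end{equation}
For any event $D$ determined by $\T$ and $\beta$, we have $|\E[\one_DS(g)]|\le\|g\|_\T$ under $\PP_\rho$.

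The next two lemmas use only Assumption \ref{ass:model}. In them and in \eqref{eq:trivial}, $C$ depends only on $c$ and the law of $z$. With $\hat h(\lambda)=\int h(t)e^{-\mathrm i\lambda t}dt$, write
\[
V(h)=\Big(\int\frac{h^2}f\Big)^{1/2},\qquad
A(h)=\sup_{\lambda\ne0}\frac{|\hat h(\lambda)|}{|\lambda|^{p/2}},\qquad
f_R=\min_{|t|\le(2p+3)R}f(t).
\]

\begin{lemma}\label{lem:radon}
Let $1\le R\le\rho$, and let $h$ be bounded and supported in $[-R,R]$, with $\int h=0$. For every $B$-bit SEP statistic and every $L\ge e^2$,
\[
\|h/f\|_\T\le C\sqrt{\frac B{Rf_R}}\left(\frac{V(h)}{\sqrt{\log L}}+A(h)\sqrt{\frac{nL}{R^p}}\right).
\]
\end{lemma}

\begin{proof}
Divide $[-\rho,\rho]^{p+1}$ into congruent cubes with side between $R$ and $2R$. It suffices to bound the average under the uniform law $\pi$ on one of them, with center $\beta^\circ$. Put $W=(p+2)R$. Let $\mu$ be the law under which $z$ has its given density $q$ and, independently, $y-\beta^\circ\cdot\z$ is uniform on $[-W,W]$.

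For $\beta$ in the cube, $|(\beta-\beta^\circ)\cdot\z|\le(p+1)R$. Thus $|y-\beta\cdot\z|\le(2p+3)R$ on the support of $\mu$, and $P_\beta\ge2\delta\mu$ with $\delta=Wf_R$. Also, $|y-\beta\cdot\z|\le R$ implies $|y-\beta^\circ\cdot\z|\le W$. We may therefore apply Theorem \ref{thm:info} to
\[
g_\beta=(a\cdot\z)\,(h/f)(y-\beta\cdot\z),\qquad s_\beta=2W(a\cdot\z)\,h(y-\beta\cdot\z).
\]
Integrating over the intercept shows that \eqref{eq:v} holds with $v=CV(h)^2$.

For \eqref{eq:eta} we use the Fourier slice calculation familiar from ridgelet analysis \citep{Candes}. Let $k\in L^2(\mu)$ and set
\[
G(z,y)=k(z,y)\,(a\cdot\z)\,q(z)\,\one\{|y-\beta^\circ\cdot\z|\le W\}.
\]
Then $\iint G^2\,dz\,dy\le CR\int k^2d\mu$. Writing $\beta=(\beta_0,\beta')$, we have
\[
\int s_\beta k\,d\mu=\iint G(z,y)\,h(y-\beta_0-\beta'\cdot z)\,dz\,dy.
\]
The right side is defined for all $\beta\in\R^{p+1}$, and its Fourier transform in $\beta_0$ is $\hat h(-\lambda)\hat G(-\lambda\beta',\lambda)$. By Plancherel's theorem and the substitution $\xi=-\lambda\beta'$, the integral of its square over $\R^{p+1}$ is
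\[
\frac1{2\pi}\iint\frac{|\hat h(\lambda)|^2}{|\lambda|^p}\,|\hat G(\xi,\lambda)|^2\,d\xi\,d\lambda
\le(2\pi)^pA(h)^2\iint G^2\,dz\,dy.
\]
The cube has volume at least $R^{p+1}$. Hence \eqref{eq:eta} holds with $\eta^2=CA(h)^2R^{-p}$.
\end{proof}

\begin{lemma}\label{lem:density}
For any estimator $\hat\beta$, let $D_t=\{c\cdot(\hat\beta-\beta)\le t\}$ and $F(t)=\PP_\rho(D_t)$. Then $F$ is Lipschitz, and for almost all $t$,
\[
F'(t)\le\big|\E[\one_{D_t}S(\psi)]\big|+C/\rho.
\]
In particular, if $\hat\beta$ is a function of $\T$, then $F'\le\|\psi\|_\T+C/\rho$ almost everywhere.
\end{lemma}

\begin{proof}
Since $c\cdot a=1$, a change of variables gives
\[
F(t+u)=\int\pi_\rho(\beta-ua)\,P^n_{\beta-ua}\big(c\cdot(\hat\beta-\beta)\le t\big)\,d\beta,
\]
where the probability includes any randomization. Replacing $\pi_\rho(\beta-ua)$ by $\pi_\rho(\beta)$ changes the integral by at most $|u|\,\|a\|_1/\rho$. Because $f'\in L^1$, the sample density under $\beta-ua$ is Lipschitz and differentiable in $u$ as an element of $L^1$. This holds uniformly in $\beta$, by translation of the responses. Its derivative at $u=0$ is $-S(\psi)$ times the density under $\beta$. The claims follow.
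\end{proof}

Let $\mathcal H$ be the space of bounded, compactly supported functions $h$ with $\int t^jh(t)\,dt=0$ for $0\le j\le p$. If $h\in\mathcal H$ is supported in $[-\tau,\tau]$, Taylor's formula gives $|\hat h(\lambda)|\le2\tau\|h\|_\infty\min\{1,|\tau\lambda|^{p+1}\}$. Consequently,
\begin{equation}\label{eq:A}
A(h)\le2\tau^{1+p/2}\|h\|_\infty.
\end{equation}

\begin{lemma}\label{lem:lost}
Let Assumptions \ref{ass:model} and \ref{ass:tail} and condition \eqref{eq:size} hold. For every sequence of $B_n$-bit SEP statistics, $\|\psi-\psi_*\|_\T=o(\sqrt n)$.
\end{lemma}

\begin{proof}
Take $R=\min\{\rho_n,n^{1/p}\}$. By \eqref{eq:size}, $B_n=o(R^{p-\nu})$, and so $R\to\infty$. Assumption \ref{ass:tail} gives $(Rf_R)^{-1}\le CR^\nu$. For fixed $h\in\mathcal H$ and large $n$, Lemma \ref{lem:radon} with $L=e^2$ yields
\[
n^{-1/2}\|h/f\|_\T\le C_h\sqrt{B_nR^\nu}\,\big(n^{-1/2}+R^{-p/2}\big)\le2C_h\sqrt{B_nR^{\nu-p}}\longrightarrow0.
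\]
By \eqref{eq:trivial}, $\|g\|_\T=o(\sqrt n)$ for every $g$ in the $L^2(f)$-closure of $\{h/f:h\in\mathcal H\}$.

Suppose $k\in L^2(f)$ is orthogonal to this closure. Then $k$ is locally integrable and $\int kh=0$ for all $h\in\mathcal H$. The space $\mathcal H$ contains the $(p+1)$th derivative of every smooth compactly supported function. Thus the $(p+1)$th distributional derivative of $k$ vanishes, and $k$ is a polynomial. Being in $L^2(f)$, it lies in $\mathcal P$. The closure therefore contains $\mathcal P^\perp$, and in particular it contains $\psi-\psi_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(A)]
Since $\mathcal P$ contains the constants, $\E\psi_*(\varepsilon)=0$. The law of $S(\psi_*)/\sqrt n$ does not depend on $\beta$. It has mean zero and variance
\[
\sigma^2=J_*\,a^\top\Sigma a=J_*/(c^\top\Sigma^{-1}c).
\]
By the central limit theorem and uniform integrability, on an enlarged probability space there are standard normal variables $Z_n$ with $\E|S(\psi_*)/\sqrt n-\sigma Z_n|\to0$.

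Put $\Psi=\phi\circ\Phi^{-1}$, with $\Psi(0)=\Psi(1)=0$. For any event $D$ we have $|\E[\one_DZ_n]|\le\Psi(\PP(D))$, since among events of given probability the extremes are attained by tails of $Z_n$.

Let $F_n$ be the distribution function of $\sqrt n\,c\cdot(\hat\beta_n-\beta)$ under $\PP_{\rho_n}$. Write $S(\psi)=S(\psi_*)+S(\psi-\psi_*)$. Lemmas \ref{lem:density} and \ref{lem:lost} give positive numbers $\epsilon_n\to0$ such that
\[
F_n'(t)\le\sigma\Psi(F_n(t))+\epsilon_n\qquad\text{for almost all }t.
\]
Dividing and integrating over $[-r,r]$, we obtain
\[
\int_{F_n(-r)}^{F_n(r)}\frac{du}{\sigma\Psi(u)+\epsilon_n}\le2r.
\]
If $\sigma=0$, then $F_n(r)-F_n(-r)\le2r\epsilon_n\to0$, as required.

Suppose $\sigma>0$. The function $\Psi$ is symmetric about $1/2$ and increasing on $[0,1/2]$. Among intervals of given length, the integral is therefore least for the one centered at $1/2$. Let $0<\omega<\limsup_n\{F_n(r)-F_n(-r)\}$. Passing to the limit along a subsequence gives
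\[
\frac2\sigma\,\Phi^{-1}\Big(\frac{1+\omega}2\Big)=\int_{(1-\omega)/2}^{(1+\omega)/2}\frac{du}{\sigma\Psi(u)}\le2r.
\]
Hence $\omega\le2\Phi(\sigma r)-1$, which proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(B)]
Let $m\ge1$ be the largest integer less than $\nu/2$. Since $\mathcal P$ contains the affine functions, $J_*\ge1/\operatorname{var}(\varepsilon)>0$. Let $\hat\Sigma=n^{-1}\sum_i\z_i\z_i^\top$, let $\tilde\beta$ be the least squares estimator for the responses $y_i-\E\varepsilon$, and put
\begin{equation}\label{eq:onestep}
\hat\beta=\tilde\beta+(J_*\hat\Sigma)^{-1}\frac1n\sum_i\z_i\,\psi_*(y_i-\tilde\beta\cdot\z_i).
\end{equation}
Define it arbitrarily when $\hat\Sigma$ is singular. This estimator is a function of the sums of the monomials in $(z_i,y_i)$ of degree at most $m+1$.

We have $\tilde\beta-\beta=O_P(n^{-1/2})$. Integration by parts gives $\E\psi_*'(\varepsilon)=\E\psi_*(\varepsilon)\psi(\varepsilon)=J_*$. Expanding the polynomial $\psi_*$ and applying the law of large numbers, we find
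\[
\frac1n\sum_i\z_i\psi_*(y_i-\tilde\beta\cdot\z_i)
=\frac1n\sum_i\z_i\psi_*(\varepsilon_i)-J_*\Sigma(\tilde\beta-\beta)+o_P(n^{-1/2}).
\]
Thus $\sqrt n(\hat\beta-\beta)=(J_*\Sigma)^{-1}n^{-1/2}\sum_i\z_i\psi_*(\varepsilon_i)+o_P(1)$, which has the stated limit.

To use finitely many bits, first clip $y_i$ at $\pm\{(p+1)\rho_n+n\}$, and round each coordinate to a multiple of $1/\lceil n^2\rho_n\rceil$. The power sums of the rounded data $(z_i',y_i')$ can be stored exactly in $O(\log(n\rho_n))$ bits. Clipping occurs with probability $O(n^{1-\nu})$. In its absence,
\[
z_i'=z_i+O(n^{-2}),\qquad y_i'-\beta\cdot\z_i'=\varepsilon_i+O(n^{-2}),
\]
uniformly in $i$ and $\beta$. The expansion above involves only averages of monomials in $(z_i,\varepsilon_i)$ of degree at most $m$ in $\varepsilon_i$. Rounding changes each by $O_P(n^{-2})$, so the expansion persists uniformly in $\beta$.
\end{proof}

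\section{Proof of Proposition \ref{prop:student}}\label{app:student}

The ratio $J_*/J$ is scale invariant. We may thus take $f$ proportional to $w(x)=(1+x^2)^{-\alpha}$ with $\alpha=(\nu+1)/2$, and $\psi$ proportional to $x/(1+x^2)$. Put $N=2k+1$. By the definition of $k$, we have $4k-2<\nu\le4k+2$. For fixed $k$, both sides of the claimed identity are continuous in $\nu$. We may therefore assume $\alpha\ne2k$, so that $\alpha\notin\{0,\dots,N-1\}$.

Define an odd polynomial $Q$ of degree at most $N$ by the Rodrigues formula
\[
Q(x)(1+x^2)^{-\alpha-1}=c_N\frac{d^N}{dx^N}(1+x^2)^{N-\alpha-1}.
\]
Then $Q(\mathrm i)=-c_N(2\mathrm i)^N\Gamma(\alpha+1)/\Gamma(\alpha+1-N)$. Choose the real constant $c_N$ so that $Q(\mathrm i)=\mathrm i$. The function $r(x)=Q(x)/(1+x^2)$ then differs from $x/(1+x^2)$ by an odd polynomial of degree at most $2k-1$, which lies in $\mathcal P$.

By parity, $r$ is orthogonal to the even members of $\mathcal P$. For odd $j\le2k-1$, integrating by parts $N$ times gives $\int x^jrw=0$. The boundary terms are $O(|x|^{j+N-\nu-2})$ and vanish because $j+N\le4k<\nu+2$. Hence $r$ is the residual from projecting $x/(1+x^2)$ onto $\mathcal P$.

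Write $x/(1+x^2)=\operatorname{Re}(x-\mathrm i)^{-1}$ and integrate by parts $N$ times again:
\[
\int r^2w=\int\frac x{1+x^2}\,rw
=c_NN!\,\mathrm i^{N+1}\int(1+\mathrm ix)^{-\alpha-2}(1-\mathrm ix)^{N-\alpha-1}\,dx.
\]
Cauchy's beta integral states that, for real $s,t$ with $s+t>1$,
\[
\int_\R(1+\mathrm ix)^{-s}(1-\mathrm ix)^{-t}\,dx=\frac{\pi\,2^{2-s-t}\,\Gamma(s+t-1)}{\Gamma(s)\Gamma(t)}.
\]
Substituting it and the value of $c_N$ gives
\[
\int r^2w=\frac{\pi\,2^{-2\alpha-1}}{\Gamma(\alpha+1)\Gamma(\alpha+2)}\;N!\,\Gamma(\nu+3-N).
\]
The same calculation with $N=1$ evaluates $\int x^2(1+x^2)^{-2}w$. The ratio of the two is $1-J_*/J=N!\,\Gamma(\nu+3-N)/\Gamma(\nu+2)$. \qed

\section{Proof of Proposition \ref{prop:full}}\label{app:full}

We recover the observations with large residuals exactly, and treat the rest with a polynomial of high degree. The recovery step adapts the bitwise group testing of \citet{CM}.

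Clip and round the data as in the proof of Theorem \ref{thm:main}(B), and drop the primes. Each observation then has a binary code of length $b=O(\log n)$, with $b\ge2$. The joint density of $(z,y)$ is bounded, so the codes are distinct with probability tending to one. All such statements below are uniform in $\beta$.

Let $R=n^{1/(p+\nu+2)}$, $D=\lceil C_1R\log n\rceil$ and $G=\lceil C_1nR^{-\nu}\rceil$, with $C_1$ a large constant. Let $q$ be the least even integer with $2^q>nb$. Use the tags to assign each observation to a uniform cell, independently in each of $\lceil2\log_2n\rceil$ tables of $G$ cells. Store the following exactly:
\begin{enumerate}
\item[(i)] the sums of all monomials of degree at most $D+1$ over the whole sample;
\item[(ii)] for each cell, position $j\le b$ and $u\in\{0,1\}$, the sums of all monomials of degree at most $q$ over the observations in the cell whose $j$th bit is $u$.
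\end{enumerate}
This statistic is additive, hence SEP. Its size is $(R^{p+2}+nR^{-\nu})(\log n)^{O(1)}$ bits, as claimed.

From (i), compute the least squares estimator $\tilde\beta$, and let $r_i=y_i-\tilde\beta\cdot\z_i$. From (ii), compute in each cell the sum $W_{j,u}$ of $r_i^q$ over observations with $j$th bit $u$, and the total $W=W_{j,0}+W_{j,1}$. If $\min_uW_{j,u}<W/b$ for every $j$, report the string whose $j$th bit maximizes $W_{j,u}$. A reported string is the code of an actual observation, because observations with other codes contribute at most $\sum_j\min_uW_{j,u}<W$ in total. Let $\mathcal O$ be the set of reported observations.

Suppose $|r_i|>R$ and every other observation in its cell has absolute residual at most $R/2$. The others then contribute at most $n(R/2)^q<W/b$, so observation $i$ is reported. Since $\max_i|r_i-\varepsilon_i|=o_P(1)$ and $nR^{-\nu}\to\infty$, with probability tending to one at most $G/2$ absolute residuals exceed $R/2$. The residuals do not depend on the tags. Each table therefore isolates a given large residual with conditional probability at least $1/2$. A union bound shows that $\mathcal O$ contains every observation with $|r_i|>R$, with probability tending to one.

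The score $\psi(t)=(\nu+1)t/(\nu+t^2)$ is analytic and bounded, by $M$ say, on $|\operatorname{Im}t|\le1$. Apply Bernstein's approximation theorem \citep[Theorem 8.2]{Trefethen} to $\psi(R\,\cdot)$ on the ellipse with parameter $1+1/R$. It gives a polynomial $P$ of degree at most $D$ with
\[
\sup_{|t|\le R}|P(t)-\psi(t)|\le2MR(1+1/R)^{-D}\le1/n
\]
for large $n$. From (i) and $\mathcal O$ we compute
\[
\sum_{i=1}^n\z_iP(r_i)+\sum_{i\in\mathcal O}\z_i(\psi-P)(r_i).
\]
With probability tending to one, this is within $O(1)$ of $\sum_i\z_i\psi(r_i)$. We have thus computed \eqref{eq:onestep}, with $(\psi,J)$ in place of $(\psi_*,J_*)$, to within $O_P(1/n)$. Since $\psi$, $\psi'$ and $\psi''$ are bounded and $\E\psi'(\varepsilon)=J$, Taylor expansion as in Appendix \ref{app:main} gives the limit $N(0,\Sigma^{-1}/J)$. \qed

\section{Proofs of Theorems \ref{thm:rates} and \ref{thm:gross}}\label{app:rates}

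\begin{proof}[Proof of Theorem \ref{thm:rates}]
By Lemma \ref{lem:density}, it suffices to show that $\|f'/f\|_\T\le C\sqrt N$. We decompose $f'$ into members of $\mathcal H$ at dyadic scales.

Choose bounded functions $b_0,\dots,b_p$ supported in $[-1,1]$ with $\int t^lb_j(t)\,dt=\one\{l=j\}$ for $0\le l,j\le p$. For $\tau\ge1$, set
\[
m_j(\tau)=\int_{-\tau}^\tau t^jf'(t)\,dt,\qquad
h_\tau=f'\one_{[-\tau,\tau]}-\sum_{j=0}^pm_j(\tau)\,\tau^{-j-1}\,b_j(\cdot/\tau).
\]
Then $h_\tau\in\mathcal H$. We have $|m_0(\tau)|=|f(\tau)-f(-\tau)|\le C/\tau$, and $|m_j(\tau)|\le\tau^{j-1}\int|tf'(t)|\,dt$ for $j\ge1$. The correction term in $h_\tau$ is therefore bounded by $C\tau^{-2}$. By Assumption \ref{ass:tail},
\begin{equation}\label{eq:rem}
V(f'-h_\tau)\le C\tau^{\nu/2-1}.
\end{equation}

Put $d_1=h_1$ and $d_\tau=h_\tau-h_{\tau/2}$ for $\tau=2,4,8,\dots$. Each $d_\tau$ lies in $\mathcal H$, is supported in $[-\tau,\tau]$ and is bounded by $C\tau^{-2}$. Hence $V(d_\tau)\le C\tau^{\nu/2-1}$, and \eqref{eq:A} gives $A(d_\tau)\le C\tau^{p/2-1}$. For $\tau\le n$, apply Lemma \ref{lem:radon} with $R=\tau n^{1/p}\le\rho$ and $L=e^2$:
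\[
\|d_\tau/f\|_\T\le C\sqrt{B'}\,\tau^{\nu/2}\big(\tau^{\nu/2-1}+\tau^{-1}\big)\le C\sqrt{B'}\,\tau^{\nu-1}.
\]
Let $\Lambda$ be the largest power of two not exceeding $(n/B')^{1/\max\{\nu,1\}}$, so that $1\le\Lambda\le n$. Summing over scales and using \eqref{eq:trivial} and \eqref{eq:rem}, we obtain
\[
\|f'/f\|_\T\le C\sqrt{B'}\sum_{\tau=1,2,4,\dots,\Lambda}\tau^{\nu-1}+C\sqrt n\,\Lambda^{\nu/2-1}.
\]
For $\nu\le1$, the last term is at most $C\sqrt{B'}$. The sum over $\tau$ is bounded if $\nu<1$ and is $O(\log n)$ if $\nu=1$. For $1<\nu<2$, both terms are at most $C\sqrt{B'}(n/B')^{1-1/\nu}$. In each case the bound is $C\sqrt N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gross}]
Take $R=\rho$, $L=\rho^{1/4}\ge e^2$ and $h=(1-\gamma)\phi'\one_{[-\rho,\rho]}$. Then $Rf_R\ge\gamma\phi(5)$ and $V(h)\le1$. Since $h$ is odd, $|\hat h(\lambda)|\le C\min\{1,|\lambda|\}$, and so $A(h)\le C$ for $p=1$. Also $nL/\rho\le\rho^{-1/4}$. Lemma \ref{lem:radon} gives
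\[
\|h/f\|_\T\le C\sqrt B\,\big((\log\rho)^{-1/2}+\rho^{-1/8}\big)\le C\sqrt{B/\log\rho}.
\]
For the remainder,
\[
V(f'-h)^2\le2\int_{|t|>\rho}t^2\phi(t)\,dt+2\rho^{-2}\le C\rho^{-2}.
\]
By \eqref{eq:trivial}, $\|(f'-h)/f\|_\T\le C\sqrt n/\rho\le C\rho^{-3/4}$. Thus $\|\psi\|_\T+1/\rho\le C\sqrt{B/\log\rho}$, and Lemma \ref{lem:density} completes the proof.
\end{proof}

\end{appendices}

\end{document}
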